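# Communication Is Worth at Most a Factor of Two in Noise: Decentralized Trajectory Optimization with Convex Pairwise Constraints and Matched Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the performance that dynamically decoupled agents lose by executing a task without communication. The agents are subject to independent Brownian disturbances in their input channels, pay for control quadratically, and must satisfy constraints at the sampling times with probability one. All constraints and further costs are convex in the inputs, and each involves at most two agents. We prove that the performance of any centralized controller at noise amplitude $2\sigma$ is attained without communication at amplitude $\sigma$, with the same deadline and no larger expected cost. The constant is independent of the number of agents, the interaction graph, the horizon and the tightness of the constraints. It suffices to split the slack of every constraint equally around the centralized mean trajectory. The constant $2$ is optimal for this rule, and no communication-free design can guarantee less than $\sqrt2$. We also treat convex constraints on $k$ agents, iterative reduction of the completion time, and nonconvex collision avoidance, for which an additive entropy term is needed.

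## I. Introduction

This paper concerns multi-agent systems with decoupled dynamics and coupled constraints. A common way to control them is to replace each coupled constraint, before the task starts, by time-varying local constraints that jointly imply it. The agents can then execute the task without exchanging information. Zhu, Stürz, Rosolia and Borrelli [1] combined such a decomposition with Learning Model Predictive Control (LMPC) [2]. For collision avoidance they used maximum-margin hyperplanes, which are closely related to buffered Voronoi cells [3]. They proved feasibility and non-increasing completion times, observed a 4% loss against centralized LMPC in a three-vehicle example, and left performance under uncertainty open.

Uncertainty is what gives communication a value. Without it, any centralized trajectory can be stored and replayed. With it, a centralized controller can move one agent aside when another is disturbed, or let a whole formation drift with the noise. A decomposition fixed in advance can do neither. The resulting loss might be expected to grow with the number of neighbors, the length of the task, or the tightness of the constraints.

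Existing comparisons with centralized control apply when the coupling is weak or the noise is small. Examples are linear-quadratic mean field problems [4] and small-noise expansions [5]. The closest results are those of Lacker, Mukherjee and Yeung [6] and Jackson and Lacker [7]; see also [8]. They bound the gap additively by the mixed second derivatives of a smooth convex cost, and [7] allows more general control costs than we do. These bounds exclude hard coupled constraints. Moreover, as noted in [7], the gap per agent cannot be expected to vanish on graphs of bounded degree. We instead compare the two architectures at different noise levels, which removes the need for both smoothness and weak coupling.

We make three contributions, all for Brownian noise in the input channel and a quadratic control cost.

1. For convex pairwise constraints and costs, the optimal centralized and communication-free costs satisfy
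$$J_{\rm cen}(\sigma)\le J_{\rm dec}(\sigma)\le J_{\rm cen}(2\sigma).$$
The same inequalities hold for the minimum completion time under a cost budget. If the agents are coupled only by convex constraints on at most $k$ agents each, they hold with $k$ in place of $2$.
2. Under the same assumptions, we give a model-based iterative scheme that is safe at every iteration. After finitely many iterations it meets every deadline that a centralized controller meets strictly within budget at the higher noise level.
3. We show that the constant is optimal for equal splitting and cannot be below $\sqrt k$ for any design. For nonconvex constraints, we bound the additional loss by the entropy of the centralized controller's discrete choices.

The proof orders the agents and uses the chain rule for relative entropy to charge each constraint to its last agent. Different orders are then merged by a correlation inequality. That inequality is a form of the tilted Gaussian correlation inequality of [11], which extends those of Royen [9] and Nakamura and Tsuji [10]. We do not claim it as new, but we include a short direct proof.

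## II. Preliminaries

### A. System Description

We write $\mathcal M=\{1,\dots,M\}$ for the set of agents, $|\cdot|$ for the Euclidean norm, and $D(\cdot\|\cdot)$ for relative entropy. In any dimension, $\gamma_\sigma=\mathcal N(0,\sigma^2I)$ and $\gamma=\gamma_1$. The *indicator* of a set is $0$ on the set and $+\infty$ elsewhere.

Agent $i$ starts from a known state and evolves according to
$$x_{i,t+1}=f_i(x_{i,t},v_{i,t}),\qquad t=0,\dots,T-1. \tag{1}$$
The *delivered input* $v_{i,t}$ is produced by a noisy actuator with command $u_i$:
$$v_{i,t}=\int_t^{t+1}\Lambda_i(\tau-t)\,dZ_i(\tau),\qquad dZ_i=u_i\,d\tau+\sigma\,dW_i. \tag{2}$$
Here $\sigma>0$, the $W_i$ are independent standard Brownian motions, and $\int_0^1\Lambda_i\Lambda_i^\top d\tau=I$. We stack the delivered inputs as $v_i=(v_{i,t})_{t<T}$ and $v=(v_i)_{i\in\mathcal M}$. Under zero commands, $v$ has law $\gamma_\sigma$. The vector with $y$ in block $i$ and zeros elsewhere is denoted by $e_iy$.

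*Remark 1.* With $\Lambda_i=I$, the delivered input is the average command over the sampling interval plus noise. The model also contains every sampled controllable linear system $dx=Ax\,d\tau+B(u\,d\tau+\sigma\,dW)$. To see this, let $G$ be the controllability Gramian over one interval, and take $\Lambda(\tau)=G^{-1/2}e^{A(1-\tau)}B$ and $f(x,v)=e^Ax+G^{1/2}v$.

A *centralized controller* is any non-anticipating command process $u$. It may use continuous observations of all the $Z_j$. A controller is *communication-free* if the pairs $(W_i,u_i)$ are mutually independent, as when each agent feeds back only its own $Z_i$. Closed loops are understood as weak solutions.

### B. Control Objective

By (1), all constraints and state costs are functions of $v$. We collect them in a finite sum
$$V(v)=\sum_{c\in\mathcal C}V_c(v),$$
where $V_c$ takes values in $[0,\infty]$ and depends only on the agents in a nonempty set $I_c$ of size $k_c$. Constraints enter as indicators. They may include state constraints, bounds on the delivered inputs, coupled constraints, and goal regions at time $T$. The cost of a controller is
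$$\mathbb E\Big[V(v)+\frac12\sum_{i\in\mathcal M}\int_0^T|u_i|^2d\tau\Big]. \tag{3}$$
A finite cost means that all constraints hold with probability one. The commands $u_i$ are penalized but not bounded.

Let $J_{\rm cen}(\sigma)$ and $J_{\rm dec}(\sigma)$ be the infima of (3) over centralized and communication-free controllers. In the minimum-time problem, a function $V$ is given for each deadline $T$, together with a finite budget $\mathcal E$. We let $T_{\rm cen}(\sigma)$ and $T_{\rm dec}(\sigma)$ be the least deadlines for which a controller of the respective class has cost at most $\mathcal E$. A superscript $T$ indicates the deadline when needed.

**Assumption 1.** Every $V_c$ is convex and lower semicontinuous, and $k_c\le k$ for all $c$. Either $k=2$, or $k\ge3$ and every term with $k_c\ge2$ is an indicator.

*Remark 2.* Convexity in $v$ holds for linear agents with convex constraints and costs, and the agents need not be identical. It also holds for nonlinear agents when each $f_i$ has convex components and is nondecreasing in the state, and the state constraint and cost functions are convex and nondecreasing. It does not hold in general for the bicycle model of [1].

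### C. Control Energy and Relative Entropy

Problem (3) belongs to the class studied in path integral control [12]. We use two results of Föllmer [13], as presented by Lehec [14]. First, the law of a Brownian motion with a non-anticipating drift $b$ has relative entropy at most $\frac12\mathbb E\int|b|^2$ with respect to Wiener measure. Second, every path law of finite relative entropy is generated by a drift that is a causal function of the path and attains equality.

**Lemma 1.** The following hold for each agent, and for the global system viewed as a single agent.

(a) Under any controller, the law $\mu$ of $v_i$ satisfies $\sigma^2D(\mu\|\gamma_\sigma)\le\frac12\mathbb E\int|u_i|^2$.

(b) Let $\Psi$ be measurable with values in $[0,\infty]$. The least value of $\mathbb E[\Psi(v_i)+\frac12\int|u_i|^2]$ is $-\sigma^2\log\int e^{-\Psi/\sigma^2}d\gamma_\sigma$. When finite, it is attained by a causal feedback of $Z_i$.

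*Proof.* Part (a) follows from the first result applied to $Z_i/\sigma$ and the data processing inequality. The lower bound in (b) follows from (a) and the Gibbs inequality
$$\mathbb E_\mu\psi+D(\mu\|\nu)\ge-\log\int e^{-\psi}d\nu. \tag{4}$$
For attainment, apply the second result to the path law whose density with respect to the uncontrolled law is proportional to $e^{-\Psi(v_i)/\sigma^2}$. This law gives equality in (4). ∎

We also use Prékopa's theorem [15]: if $\psi(a,y)$ is jointly convex, with $+\infty$ allowed, then $a\mapsto-\log\int e^{-\psi(a,y)}dy$ is convex.

## III. Problem Formulation

We now define the decentralized controller. Its only shared parameter is a *nominal input* $m=(m_i)_{i\in\mathcal M}$, which is fixed before execution.

### A. Equal Splitting of the Coupled Terms

Agent $i$ is assigned the local function
$$\hat V_i(v_i;m)=\sum_{c:\,i\in I_c}\frac1{k_c}\,V_c\big(m+k_c\,e_i(v_i-m_i)\big). \tag{5}$$
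Terms that involve only agent $i$ are unchanged. For a coupled linear constraint, (5) gives each participating agent a fraction $1/k_c$ of the slack left by $m$. Separable majorants of this kind were used by De Pierro [16].

### B. The Local Optimal Control Problem

Agent $i$ minimizes $\mathbb E[\hat V_i(v_i;m)+\frac12\int|u_i|^2]$ over the whole task, using the feedback of Lemma 1(b). Its optimal value and the sum of these values are
$$J_i(m)=-\sigma^2\log\int e^{-\hat V_i(v_i;m)/\sigma^2}d\gamma_\sigma(v_i),\qquad F(m)=\sum_{i\in\mathcal M}J_i(m). \tag{6}$$
This is a single-agent problem. It depends on the other agents only through the nominal inputs of the neighbors of $i$.

### C. Iterative Reduction of the Completion Time

As in [1], a coordinator acts between executions of the task, starting from a conservative solution.

**Assumption 2.** A deadline $T^0$ and a nominal input $m^0$ with $F^{T^0}(m^0)\le\mathcal E$ are given.

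The coordinator keeps a trial nominal $z_T$ for each shorter deadline and updates it by normalized subgradient steps [17]. The agents compute the required values and subgradients from their models. A trial is executed only after it has been certified.

**Algorithm 1.** Set $z_T=0$ for all $T<T^0$. At iteration $q=1,2,\dots$, do the following.

1. Set $(T^q,m^q)=(T^{q-1},m^{q-1})$.
2. For each $T<T^{q-1}$, in decreasing order:
   - Each agent reports $J_i^T(z_T)$. If $z_T$ is interior to $\operatorname{dom}J_i^T$, it also reports a subgradient. Otherwise it reports a normal $g_i\ne0$ with $g_i^\top(m-z_T)\le0$ for all $m\in\operatorname{dom}J_i^T$.
   - If $F^T(z_T)\le\mathcal E$, set $(T^q,m^q)=(T,z_T)$.
   - Let $g$ be a reported normal if there is one, and the sum of the subgradients otherwise. If $g\neq0$, replace $z_T$ by $z_T-g/(\sqrt q\,|g|)$.
3. The agents execute the local controllers for $(T^q,m^q)$ in parallel.

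## IV. Properties of the Decentralized Controller

We first show that $F$ certifies the closed loop. We then prove two propositions that together compare $F$ with the centralized cost, and finally analyze Algorithm 1.

**Proposition 1.** Let Assumption 1 hold. Each $J_i$ is convex. If $F(m)<\infty$, the local controllers form a communication-free controller with cost at most $F(m)$.

*Proof.* The function (5) is jointly convex in $(v_i,m)$, so $J_i$ is convex by Prékopa's theorem. For each $c$, the average of the points $m+k_ce_i(v_i-m_i)$ over $i\in I_c$ agrees with $v$ on the blocks in $I_c$. Convexity of $V_c$ therefore gives $V(v)\le\sum_i\hat V_i(v_i;m)$. Run the local closed loops independently, take expectations, and use Lemma 1(b). ∎

For a convex function $U$ on $\mathbb R^n$, define
$$\varphi(U)=\sup_{\theta\in\mathbb R^n}\Big\{-\log\int e^{\theta^\top y-U(y)}d\gamma(y)\Big\}. \tag{7}$$
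This quantity will measure the cost of the fluctuations around a prescribed mean. Let $\mathcal K$ be the class of lower semicontinuous convex functions $U:\mathbb R^n\to(-\infty,\infty]$ that are bounded below and satisfy $U(0)=0$.

**Proposition 2.** For all $U,U'\in\mathcal K$,
$$0\le\varphi(U)\le\varphi(U+U')\le\varphi(U)+\varphi(U'). \tag{8}$$

The last inequality is the tilted correlation inequality mentioned in Section I. We prove it by a maximum principle for equation (10) below, which is a finite-dimensional form of Wetterich's flow equation [18].

*Proof.* For each $\epsilon>0$, the Fenchel–Moreau theorem gives $\eta$ with $U'(y)\ge\eta^\top y-\epsilon$ for all $y$. The supremum in (7) absorbs the linear term, so $\varphi(U+U')\ge\varphi(U)-\epsilon$. Since $\varphi(0)=0$, the first two inequalities follow.

For the third, we first consider Lipschitz convex functions, with no condition at the origin. Let $U$ be convex and $L$-Lipschitz, and let $\xi\sim\gamma$. For $a\in\mathbb R^n$ and $s>0$, put
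$$\Gamma_U(a,s)=\sup_\theta\Big\{-\log\mathbb E\,e^{\sqrt s\,\theta^\top\xi-U(a+\sqrt s\,\xi)}\Big\},$$
so that $\varphi(U)=\Gamma_U(0,1)$. Choosing $\theta\in\partial U(a)$ gives a lower bound, and Jensen's inequality gives an upper bound:
$$U(a)\le\Gamma_U(a,s)\le U(a)+L\sqrt{ns}. \tag{9}$$

Define
$$K(\eta,s)=\log\int e^{\eta^\top x-U(x)-|x|^2/(2s)}dx-\frac n2\log(2\pi s).$$
The substitution $\eta=\theta+a/s$ shows that
$$\Gamma_U(a,s)=\sup_\eta\{\eta^\top a-K(\eta,s)\}-\frac{|a|^2}{2s}.$$
The function $K$ is smooth and superlinear in $\eta$. Its gradient and Hessian in $\eta$ are the mean and the covariance $C\succ0$ of the probability density proportional to the integrand. Hence the supremum is attained at the unique $\eta$ for which this mean is $a$, and $\Gamma_U$ is smooth by the implicit function theorem.

Completing the square gives $K=s|\eta|^2/2+\log\mathbb E\,e^{-U(s\eta+\sqrt s\xi)}$. The last term is concave in $\eta$ by Prékopa's theorem, so $C\preceq sI$. It follows that
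$$H_U:=\nabla_a^2\Gamma_U=C^{-1}-I/s\succeq0.$$
By the envelope theorem,
$$\partial_s\Gamma_U=\frac n{2s}-\frac{\operatorname{tr}C}{2s^2}=G_s(H_U),\qquad G_s(H):=\tfrac12\operatorname{tr}\big[(I+sH)^{-1}H\big]. \tag{10}$$
On positive semidefinite matrices, $G_s$ is nondecreasing, because $2sG_s(H)=\operatorname{tr}[I-(I+sH)^{-1}]$. It is also subadditive, because
$$\operatorname{tr}\big[(I+sH+sH')^{-1}H\big]\le\operatorname{tr}\big[(I+sH)^{-1}H\big],$$
and likewise with $H$ and $H'$ exchanged.

Now let $U$ and $U'$ be Lipschitz and convex, fix $\epsilon>0$, and consider on $\mathbb R^n\times(0,1]$ the function
$$\Theta=\Gamma_{U+U'}-\Gamma_U-\Gamma_{U'}-\tfrac\epsilon2|a|^2-\epsilon ns.$$
By (9), $\Theta\le\text{const}\cdot\sqrt s-\epsilon|a|^2/2$. If $\Theta$ is positive somewhere, it therefore attains its maximum. At that point, $\partial_s\Theta\ge0$ and $H_{U+U'}\preceq H_U+H_{U'}+\epsilon I$. The properties of $G_s$ then give
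$$\partial_s\Theta\le G_s(\epsilon I)-\epsilon n\le-\epsilon n/2,$$
a contradiction. Thus $\Theta\le0$. Letting $\epsilon\to0$ at $(a,s)=(0,1)$ proves subadditivity in the Lipschitz case.

For $U\in\mathcal K$, the functions $U_L(y)=\inf_z\{U(z)+L|y-z|\}$ are convex, Lipschitz and uniformly bounded below. They increase pointwise to $U$ as $L\to\infty$. For every $\theta$,
$$-\log\int e^{\theta^\top y-U_L-U_L'}d\gamma\le\varphi(U_L)+\varphi(U'_L)\le\varphi(U)+\varphi(U').$$
Let $L\to\infty$ by dominated convergence, and then take the supremum over $\theta$. ∎

We next bound the centralized cost from below. Put $\bar\sigma=k\sigma$. For a probability law $\mu$ of $v$, define
$$\mathcal J(\mu)=\mathbb E_\mu V+\bar\sigma^2D(\mu\|\gamma_{\bar\sigma}). \tag{11}$$
By Lemma 1(a), every controller that produces $\mu$ at noise level $\bar\sigma$ costs at least $\mathcal J(\mu)$.

Suppose that $\mathcal J(\mu)<\infty$. Then $\mu$ has finite second moments. Let $m$ be its mean and write $v=m+\bar\sigma Y$. Jensen's inequality gives $V_c(m)<\infty$ for all $c$. Since $\mathbb EY=0$,
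$$\mathcal J(\mu)=\tfrac12|m|^2+V(m)+\bar\sigma^2\Delta,\qquad \Delta:=\frac{\mathbb E_\mu V-V(m)}{\bar\sigma^2}+D(\operatorname{law}Y\|\gamma). \tag{12}$$
For $i\in I_c$ and $P\subseteq\mathcal M\setminus\{i\}$, define the following members of $\mathcal K$:
$$U_{c,i}(y)=\frac{V_c(m+\bar\sigma e_iy)-V_c(m)}{\bar\sigma^2},\qquad U_i^P=\sum_{c:\ i\in I_c\subseteq P\cup\{i\}}U_{c,i}.$$
Thus $U_i^P$ contains the local terms of agent $i$ and its interactions with the agents in $P$, when those agents are held at their means. We write $U_i=U_i^{\mathcal M\setminus\{i\}}$.

**Proposition 3.** Let Assumption 1 hold and let $\mathcal J(\mu)<\infty$. Order the agents arbitrarily, and let $P(i)$ be the set of predecessors of $i$. Then
$$\sum_{i\in\mathcal M}\varphi\big(U_i^{P(i)}\big)\le\Delta.$$

*Proof.* Relabel the agents so that the order is $1,\dots,M$. Set
$$R_i(y_{<i},y_i)=\bar\sigma^{-2}\sum_{c:\ \max I_c=i}\big[V_c(m+\bar\sigma y)-V_c(m)\big].$$
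This function is jointly convex and bounded below, and $R_i(0,\cdot)=U_i^{P(i)}$. Let $\nu_i$ be the conditional law of $Y_i$ given $Y_{<i}$. The chain rule for relative entropy gives $\Delta=\sum_i\Delta_i$, where
$$\Delta_i=\mathbb E\big[R_i(Y_{<i},Y_i)+D(\nu_i\|\gamma)\big].$$
Fix $\theta$ and define
$$\omega(y_{<i})=-\log\int e^{\theta^\top y_i-R_i(y_{<i},y_i)}d\gamma(y_i).$$
This function is bounded below, and it is convex by Prékopa's theorem. We have
$$\Delta_i=\mathbb E\big[R_i-\theta^\top Y_i+D(\nu_i\|\gamma)\big]\ge\mathbb E\,\omega(Y_{<i})\ge\omega(0).$$
The equality uses $\mathbb EY_i=0$. The first inequality is (4), applied conditionally on $Y_{<i}$. The second is Jensen's inequality with $\mathbb EY_{<i}=0$. Taking the supremum over $\theta$ yields $\Delta_i\ge\varphi(U_i^{P(i)})$. ∎

**Theorem 1.** Let Assumption 1 hold. Let $\mu$ be any law with $\mathcal J(\mu)<\infty$, and let $m$ be its mean. Then the controller (5)–(6) at noise level $\sigma$ satisfies $F(m)\le\mathcal J(\mu)$. Consequently,
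$$J_{\rm cen}(\sigma)\le J_{\rm dec}(\sigma)\le\inf_mF(m)\le J_{\rm cen}(k\sigma). \tag{13}$$

*Proof.* Since $k_c\sigma=(k_c/k)\bar\sigma$ and $k_c\le k$, convexity gives
$$V_c(m+k_c\sigma e_iy)\le V_c(m)+\frac{k_c}k\,\bar\sigma^2\,U_{c,i}(y).$$
Inserting this in (5), we obtain
$$\hat V_i(m_i+\sigma y;m)\le\sum_{c:\,i\in I_c}\frac{V_c(m)}{k_c}+\sigma^2kU_i(y).$$
The substitution $v_i=m_i+\sigma y$ in (6) gives
$$J_i(m)=\tfrac12|m_i|^2-\sigma^2\log\int e^{-m_i^\top y/\sigma-\hat V_i(m_i+\sigma y;m)/\sigma^2}d\gamma(y).$$
Use (7) with $\theta=-m_i/\sigma$ and sum over $i$. This yields
$$F(m)\le\tfrac12|m|^2+V(m)+\sigma^2\sum_i\varphi(kU_i).$$
In view of (12), it remains to prove
$$\sum_i\varphi(kU_i)\le k^2\Delta. \tag{14}$$

*Case $k=2$.* Let $U_i^<$ and $U_i^>$ denote $U_i^P$ for $P=\{j:j<i\}$ and $P=\{j:j>i\}$. Each pairwise term involving $i$ appears in exactly one of them, so $U_i^<+U_i^>=U_i+U_i^\emptyset$. Proposition 2 gives
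$$\varphi(2U_i)\le2\varphi(U_i)\le2\varphi(U_i^<+U_i^>)\le2\varphi(U_i^<)+2\varphi(U_i^>).$$
Sum over $i$, and apply Proposition 3 to the order $1,\dots,M$ and to its reverse. The total is at most $4\Delta$.

*Case $k\ge3$.* Give the agents independent uniform labels $\tau_j\in[0,1)$ and order them by label. For fixed $i$ and $l=1,\dots,k$, let
$$P_l=\{j\ne i:\ \tau_j\notin[(l-1)/k,\ l/k)\}.$$
A term involving $i$ involves at most $k-1$ other agents, and their labels miss at least one of the $k$ intervals. Hence every coupled term involving $i$ appears in some $U_i^{P_l}$. Every local term appears in all $k$ of them. The coupled terms are indicators, which positive multiples leave unchanged, so $kU_i=\sum_lU_i^{P_l}$. The sets $P_l$ are identically distributed, and Proposition 2 gives
$$\varphi(kU_i)\le k\,\mathbb E\,\varphi\big(U_i^{P_k}\big).$$
The event $\tau_i\ge1-1/k$ has probability $1/k$, is independent of $P_k$, and implies $P_k\subseteq P(i)$. The first two inequalities in (8) therefore give
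$$\mathbb E\,\varphi\big(U_i^{P(i)}\big)\ge\frac1k\,\mathbb E\,\varphi\big(U_i^{P_k}\big)\ge\frac1{k^2}\varphi(kU_i).$$
Summing over $i$ and applying Proposition 3 proves (14).

The last inequality in (13) now follows from Lemma 1(a). The middle one is Proposition 1, and the first is immediate. ∎

*Remark 3.* When $V$ consists only of constraints, Theorem 1 has a geometric form. Let $S$ be a finite intersection of closed convex sets, each depending on at most $k$ blocks of coordinates. Then $S$ contains a product set $A=A_1\times\dots\times A_M$ with $\gamma(kA)\ge\gamma(S)^{k^2}$. When $\gamma(S)>0$, this follows by taking $\bar\sigma=1$ and letting $\mu$ be $\gamma$ conditioned on $S$.

**Corollary 1.** If Assumption 1 holds for every deadline, then for every budget,
$$T_{\rm cen}(\sigma)\le T_{\rm dec}(\sigma)\le T_{\rm cen}(k\sigma).$$

*Proof.* Apply Theorem 1 and Proposition 1 to the law produced by a centralized controller that meets the budget at noise level $k\sigma$. ∎

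The nominal input in Theorem 1 comes from a centralized controller. The next result shows that this controller never has to be computed.

**Theorem 2.** Let Assumption 1 hold for every deadline, and let Assumption 2 hold. Then Algorithm 1 has the following properties.

1. Every execution is communication-free, satisfies all constraints with probability one, and has expected cost at most $\mathcal E$.
2. The completion time $T^q$ is non-increasing.
3. If $J_{\rm cen}^T(k\sigma)<\mathcal E$, then the set $\{m:F^T(m)\le\mathcal E\}$ contains a closed ball with some center $b$ and radius $\delta>0$. Moreover, $T^q\le T$ as soon as $2\delta\sqrt q>|b|^2+1+\log q$.

*Proof.* Every executed pair satisfies $F^{T^q}(m^q)\le\mathcal E$, so 1) follows from Proposition 1. Statement 2) holds by construction.

For 3), we drop the superscript $T$. Since the centralized cost is finite, the convex set $\operatorname{dom}V$ has positive measure and hence nonempty interior. Thus $V$, and with it each nonnegative $V_c$, is bounded on some ball with center $m^\circ$ and radius $(k+1)\rho>0$. By (5), $\hat V_i(v_i;m)$ is uniformly bounded for $|m-m^\circ|\le\rho$ and $|v_i-m_i|\le\rho$. Hence $F(m)\le\bar F$ for some finite $\bar F$ whenever $|m-m^\circ|\le\rho$.

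Theorem 1 provides $m^*$ with $F(m^*)<\mathcal E$. Choose $\lambda\in(0,1]$ with $(1-\lambda)F(m^*)+\lambda\bar F\le\mathcal E$. By convexity, we may take $b=(1-\lambda)m^*+\lambda m^\circ$ and $\delta=\lambda\rho$.

Suppose that $T^q>T$. Then at each iteration $p\le q$, the trial $z=z_T$ was examined and had $F(z)>\mathcal E$. The vector $g$ was therefore nonzero and satisfied $g^\top(m-z)\le0$ throughout the ball. Taking $m=b+\delta g/|g|$ gives $g^\top(z-b)\ge\delta|g|$. The updated trial $z^+$ thus obeys
$$|z^+-b|^2\le|z-b|^2-2\delta/\sqrt p+1/p.$$
Summing over $p\le q$ gives $2\delta\sqrt q\le|b|^2+1+\log q$. ∎

## V. Multi-Vehicle Collision Avoidance

In this section we apply the results to vehicles, and then examine which of the assumptions and constants are necessary.

### A. Agent Model

We model vehicle $i$ as a disc of radius $r_i$ whose position $p_i\in\mathbb R^2$ is the output of a chain of $d$ integrators. It starts at rest and is driven by $u_i\,d\tau+\sigma\,dW_i$. By Remark 1, the sampled positions $p_{i,t}$ are affine in $v_i$. The cost is the control energy. Corridors and goal regions are closed convex constraints on the sampled positions. Collision avoidance requires
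$$|p_{i,t}-p_{j,t}|\ge r_i+r_j\qquad\text{for all }t\text{ and }i\ne j. \tag{15}$$

### B. Decoupled Formulation

Suppose first that a unit normal $n_{ij,t}$ is fixed before execution for each pair and sampling time, as in [1]. Constraint (15) is then enforced through
$$n_{ij,t}^\top(p_{i,t}-p_{j,t})\ge r_i+r_j. \tag{16}$$
Let $\bar p_{i,t}$ be the positions generated by the nominal input. Rule (5) turns (16) into
$$n_{ij,t}^\top\Big(p_{i,t}-\frac{\bar p_{i,t}+\bar p_{j,t}}2\Big)\ge\frac{r_i+r_j}2$$
for vehicle $i$, and into the mirrored constraint for vehicle $j$. This is the buffered maximum-margin separator of the two nominal positions among lines with the given normal. Theorem 1 compares these fixed lines with a centralized controller that only has to satisfy (16), and may therefore slide every line in response to the noise.

For this model, the comparison can also be made at equal noise levels.

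**Corollary 2.** Suppose that a centralized controller at noise level $\sigma$ satisfies (16) and the local position constraints with probability one and with expected energy $J<\infty$. Let $\kappa=4^{1/(2d-1)}$. Then a communication-free controller at the same noise level satisfies the same constraints on a faster clock, with sample $t$ taken at time $t/\kappa$, and has expected energy at most $4J$.

*Proof.* Theorem 1 gives a communication-free controller at noise level $\sigma/2$ with energy at most $J$. Replace its positions by $\tilde p_i(\tau)=p_i(\kappa\tau)$. These obey the same integrator dynamics with command $\kappa^du_i(\kappa\tau)$ and noise level $\kappa^{d-1/2}\sigma/2=\sigma$. The energy is multiplied by $\kappa^{2d-1}=4$. ∎

Under the original constraint (15), a centralized controller can also choose the normals online, for instance by deciding on which side two vehicles pass. The next result bounds the value of these choices. It holds for the general model (1)–(3).

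**Corollary 3.** Let $V\ge0$ be measurable. Let $V^1,\dots,V^N$ satisfy Assumption 1 and $V^\ell\ge V$ for all $\ell$. Consider a centralized controller with finite cost $J$ at noise level $k\sigma$, and a measurable label $\ell(v)$ such that $V^{\ell(v)}(v)=V(v)$ with probability one. If the label has Shannon entropy $\mathsf H$ in nats, then
$$J_{\rm dec}(\sigma)\le J+k^2\sigma^2\,\mathsf H.$$

*Proof.* Let $\mu$ be the law of $v$. Let $\pi_\ell$ be the probability of label $\ell$, and let $\mu_\ell$ be the corresponding conditional law. Since $d\mu_\ell/d\mu=1/\pi_\ell$ on the event $\ell(v)=\ell$,
$$\sum_\ell\pi_\ell D(\mu_\ell\|\gamma_{\bar\sigma})=D(\mu\|\gamma_{\bar\sigma})+\mathsf H.$$
By Lemma 1(a), some $\ell$ therefore satisfies
$$\mathbb E_{\mu_\ell}V^\ell+\bar\sigma^2D(\mu_\ell\|\gamma_{\bar\sigma})\le J+\bar\sigma^2\mathsf H.$$
Apply Theorem 1 to $V^\ell$ and $\mu_\ell$, and use $V\le V^\ell$. ∎

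For example, fix $L\ge3$ equally spaced unit normals. If a centralized controller keeps each pair at distance at least $(r_i+r_j)/\cos(\pi/L)$, then (16) always holds for one of these normals. The label is the resulting list of normals, and Corollary 3 applies with $k=2$.

### C. Sharpness and Discussion

The following examples use scalar agents, one time step, and $x_{i,1}=v_i$.

**Proposition 4.** Fix $\sigma>0$ and $k\ge2$.

1. For every $0<\alpha<\sqrt k$, there is a convex constraint on $k$ agents with $J_{\rm dec}(\sigma)>J_{\rm cen}(\alpha\sigma)$.
2. For every $0<\alpha<k$, there is a convex constraint on $k$ agents with $\inf_mF(m)>J_{\rm cen}(\alpha\sigma)$.
3. For the nonconvex constraint $|v_1-v_2|\ge\epsilon$, we have $J_{\rm dec}(\sigma)\ge\sigma^2\log4$ for all $\epsilon>0$. For every fixed $\alpha>0$, however, $J_{\rm cen}(\alpha\sigma)\to0$ as $\epsilon\to0$.

*Proof.* Let $Q$ be the standard Gaussian tail function, and recall that $Q(\beta h)/Q(h)\to0$ as $h\to\infty$ whenever $\beta>1$. Lemma 1 has two consequences. A constraint set $S$ has $J_{\rm cen}(\alpha\sigma)=-\alpha^2\sigma^2\log\gamma_{\alpha\sigma}(S)$. An agent confined to a set $A$ spends at least $-\sigma^2\log\gamma_\sigma(A)\ge\sigma^2(1-\gamma_\sigma(A))$.

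For 1), take $v_1+\dots+v_k\le h$. If the $v_i$ are independent, their essential suprema sum to at most $h$. Some agent then satisfies $v_i\le h/k$ with probability one, so $J_{\rm dec}(\sigma)\ge\sigma^2Q(h/(k\sigma))$. As $h\to\infty$, the centralized cost is asymptotic to $\alpha^2\sigma^2Q(h/(\alpha\sqrt k\,\sigma))$, which is of smaller order.

For 2), take $|v_1+\epsilon(v_2+\dots+v_k)|\le h$, with $\epsilon>0$ so small that $\beta=\alpha\sqrt{1+(k-1)\epsilon^2}<k$. For every $m$, rule (5) confines $v_1$ to an interval of length $2h/k$. Hence $F(m)\ge2\sigma^2Q(h/(k\sigma))$. The centralized cost is asymptotic to $2\alpha^2\sigma^2Q(h/(\beta\sigma))$, which is again of smaller order.

For 3), independent inputs must have disjoint supports $A_1$ and $A_2$, so $\gamma_\sigma(A_1)\gamma_\sigma(A_2)\le1/4$. On the other hand, the Gaussian measure of the constraint set tends to one as $\epsilon\to0$. ∎

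Thus the constant in Theorem 1 is optimal for equal splitting, and every communication-free design needs a constant that grows with $k$. In the third example, the label is the sign of $v_1-v_2$ and $\mathsf H=\log2$. A term of order $\sigma^2\mathsf H$ is therefore necessary in Corollary 3.

The assumption that the noise enters through the input channel cannot be dropped either. Suppose that agent 1 has a Brownian coordinate that it cannot control, and that a controlled scalar agent 2 must finish within unit distance of that coordinate. A centralized controller achieves this at finite cost at every noise level, by Lemma 1(b) applied to the difference. Without communication, the two coordinates are independent and the first has unbounded support. The task is then infeasible for every $\sigma>0$.

## VI. Conclusion

We compared communication-free and centralized control of decoupled agents with matched Brownian noise and quadratic control cost. Under convex pairwise constraints and costs, halving the noise amplitude compensates for the loss of all communication during execution, in both expected cost and completion time. The guarantee is uniform in the size of the system and is attained by equal splitting around one nominal trajectory. For nonconvex constraints, the remaining value of communication is bounded by the entropy of the choice among convex pieces.

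The best constant over all communication-free designs lies in $[\sqrt k,k]$ and remains undetermined, even for $k=2$. Our local controllers also solve full-horizon problems with known models. It would be useful to obtain the same guarantee with short horizons and terminal components learned from data, as in LMPC.
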